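\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ox}{\bar x}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\h}{\hfill$\triangle$\medskip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\diam}{diam}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf SOLUTION SETS UNDER HIGHER-ORDER METRIC SUBREGULARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We determine which closed sets occur locally as solution sets of metrically $q$-subregular generalized equations governed by locally maximal hypomonotone mappings in Hilbert spaces. Every closed set occurs when $q\le1$. For $q>1$ a set occurs if and only if it is convex up to an error of order $1+\alpha$, where $\alpha=(q-1)/(q+1)$. In particular, the topological manifolds in $\R^n$ that occur are exactly the $C^{1,\alpha}$ submanifolds. A single weakly convex function attached to the set attains every rate of higher-order subregularity that the set admits. We also find the exact condition on the rate that makes solution sets local Lipschitz retracts, and we give applications to the local and global minimality of critical points.}

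\section{Introduction}

The subject of this paper is the {\em shape of the solution set} of an inclusion $0\in F(x)$ that satisfies an error bound of higher order. A mapping $F\colon X\tto X$ is {\em metrically $q$-subregular} at $(\ox,0)\in\gph F$ if there is $\eta>0$ such that
\begin{equation}\label{qsub}
d\big(x;F^{-1}(0)\big)\le\eta\,d^q\big(0;F(x)\big)\;\mbox{ for all }x\mbox{ near }\ox .
\end{equation}
Mordukhovich and Ouyang \cite{mo} observed that this property, unlike metric $q$-regularity, remains meaningful for $q>1$. Extending the results of \cite{dmn} for $q=1$, they related it to growth conditions when $F$ is a subgradient mapping. Higher-order subregularity has since been used to analyze Newton-type methods at nonisolated solutions of nonconvex problems \cite{lpwy}, and it is covered by the generalized subregularity of \cite{lmz}.

Estimate \eqref{qsub} describes the behavior of $F$ away from the set $F^{-1}(0)$, which is usually taken as given. We ask about the set itself: {\em which sets can be solution sets of $q$-subregular problems?} The question is posed for locally maximal hypomonotone mappings. This class contains the mappings $g+Q$ of the generalized equations
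\begin{equation}\label{ge}
0\in g(x)+Q(x)
\end{equation}
with $g$ locally Lipschitzian and $Q$ maximal monotone. It also contains the subdifferentials of prox-regular and subdifferentially continuous functions.

There is one answer for all $q>0$. A closed set $S\subset\R^n$ is such a solution set near $\ox\in S$ if and only if its metric projector $\Pi_S$ satisfies
\begin{equation}\label{answer}
\diam\Pi_S(z)=O\big(d^{\frac{q+1}{2}}(z;S)\big)\;\mbox{ as }\;z\to\ox .
\end{equation}
The same holds in Hilbert spaces with almost nearest points in place of nearest ones. Condition \eqref{answer} is void for $q\le1$. For $q>1$ it is a one-sided $C^{1,\alpha}$ condition with
\begin{equation}\label{alpha}
\alpha:=\frac{q-1}{q+1}.
\end{equation}
Thus an error bound of order $q>1$ makes the solution set regular, although the data of \eqref{ge} need not be differentiable. The set has convex tangent cones, and it is a $C^{1,\alpha}$ manifold around each point of a dense subset. All $C^{1,\alpha}$ submanifolds occur, so the exponent \eqref{alpha} is exact.

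The closest earlier results concern functions rather than mappings, and they lie at the two ends of the scale $1<q<\infty$. The end $q=\infty$ corresponds to the theorem of Kleinjohann and Bangert \cite{kl,ba}, which identifies Federer's sets of positive reach \cite{fe} with regular sublevel sets of semiconvex functions. Such sets are studied as prox-regular sets in \cite{prt}, and Lytchak \cite{ly} proved that the topological manifolds among them are of class $C^{1,1}$. At the end $q=1$, Rebjock and Boumal \cite{rb} showed that an error bound at local minimizers of a $C^2$ function forces them to form a manifold. The manifolds that arise under the global Polyak--\L ojasiewicz inequality are classified in \cite{bcr}, while without smoothness this inequality allows any closed set \cite{ga}. These smooth results do not apply to $q>1$, since a Lipschitzian mapping satisfying \eqref{qsub} with $q>1$ vanishes near $\ox$.

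Classes of sets wider than the prox-regular ones have been studied in their own right. We mention the tangential conditions of Shapiro \cite{sh}, paraconvex sets \cite{np}, moduli of nonconvexity \cite{br}, convexity defects \cite{als}, and the recent work \cite{bft} on the $\mu$-reach of $C^{1,\alpha}$ submanifolds. We are not aware of an earlier description of the solution sets in \eqref{qsub} for any $q\in(1,\infty)$.

Section~2 collects the tools. Section~3 proves the characterization, for arbitrary superlinear rates and not only for powers. Section~4 translates it into retraction, tangency, and smoothness properties and shows their sharpness. In Section~5 we apply the results to subgradient mappings, where they remove side conditions imposed in \cite{mo,lpwy}. Section~6 lists some questions left open.

In what follows $X\ne\{0\}$ is a real Hilbert space, $\B(x,r)$ is a closed ball, and $\partial f$ is the basic (limiting) subdifferential. The contingent cone to $S$ at $a$ is denoted by $T_S(a)$. A function $f$ is {\em weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Standard facts of convex and variational analysis are taken from \cite{bc,rw}.

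\section{Hypomonotone Mappings and Proximal Hulls}

We first specify the class of mappings under consideration.

\begin{Definition}[\bf local maximal hypomonotonicity]
Given $\rho>0$, a mapping $G\colon X\tto X$ is {\sc maximal $\rho$-hypomonotone} if $G+\rho I$ is maximal monotone. A mapping $F$ is {\sc locally maximal hypomonotone} around $(\ox,0)\in\gph F$ if its graph agrees near this point with the graph of such a mapping $G$.
\end{Definition}

This covers \eqref{ge}, as is seen by composing $g$ with the projection onto a small ball. Let $G$ be maximal $\rho$-hypomonotone and let $0<\lambda\le1/(2\rho)$. By Minty's theorem the resolvent $J_\lambda:=(I+\lambda G)^{-1}$ is single-valued on all of $X$, with Lipschitz constant $(1-\lambda\rho)^{-1}\le e^{2\lambda\rho}$. If $x=J_\lambda z$ and $0\in G(a)$, then $\la z-x,x-a\ra\ge-\lambda\rho\|x-a\|^2$, and so $\|z-a\|^2\ge\|z-x\|^2$. We thus have
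\begin{equation}\label{res}
\|J_\lambda z-J_\lambda z'\|\le e^{2\lambda\rho}\|z-z'\|\quad\mbox{and}\quad\|J_\lambda z-z\|\le d\big(z;G^{-1}(0)\big).
\end{equation}

Let now $f\colon X\to(-\infty,\infty]$ be lower semicontinuous (l.s.c.) with $0\in\partial f(\ox)$. We shall assume that there are $\rho,\gamma>0$ for which
\begin{equation}\label{prox}
f(u)\ge f(x)+\la v,u-x\ra-\frac\rho2\|u-x\|^2\;\mbox{ if }\;u,x\in\B(\ox,\gamma),\;v\in\partial f(x)\cap\B(0,\gamma).
\end{equation}
This holds when $f$ is prox-regular and subdifferentially continuous at $\ox$ for $0$, and in particular when $f$ is weakly convex. The next fact goes back to Poliquin and Rockafellar \cite{pr} in finite dimensions.

\begin{Proposition}[\bf subgradient mappings]\label{subg}
Under \eqref{prox} the mapping $\partial f$ is locally maximal hypomonotone around $(\ox,0)$.
\end{Proposition}
{\bf Proof.} By \eqref{prox}, the part of $\gph\partial f$ in $\B(\ox,\gamma)\times\B(0,\gamma)$ extends to the graph of a maximal $\rho$-hypomonotone mapping $G$. Take $(x,v)\in\gph G$ near $(\ox,0)$, put $z:=x+v/(2\rho)$, and consider $\Psi:=f+\rho\|\cdot-z\|^2$ on $\B(\ox,\gamma)$. Inequality \eqref{prox} at $(\ox,0)$ shows that $\Psi$ is bounded below and that $\Psi(u)\le\Psi(\ox)$ implies $\|u-\ox\|\le4\|z-\ox\|$. Ekeland's principle and the sum rule give a minimizing sequence $x_k$ in this sublevel set and $v_k\in\partial f(x_k)$ with $z_k:=x_k+v_k/(2\rho)\to z$. For large $k$ we have $v_k\in G(x_k)$, and so $x_k=J_{1/(2\rho)}z_k\to x$. Hence $x$ minimizes $\Psi$, which yields $v\in\partial f(x)$. \h

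Next we attach two objects to a nonempty closed set $S\subset X$. The first one measures the nonuniqueness of nearest points:
$$
\Delta_S(z):=\lim_{\ve\downarrow0}\diam\Pi^\ve_S(z),\qquad\Pi^\ve_S(z):=\big\{a\in S\,\big|\;\|z-a\|^2\le d^2(z;S)+\ve\big\}.
$$
Clearly $\Delta_S(z)\le2d(z;S)$, and $\Delta_S(z)=\diam\Pi_S(z)$ in finite dimensions. The second one is the {\em proximal hull} \cite[Example~1.44]{rw} of the indicator function of $S$:
$$
V_S(x):=\frac12\sup_{z\in X}\big\{d^2(z;S)-\|z-x\|^2\big\}.
$$
It vanishes on $S$ and satisfies $V_S\ge\frac12d^2(\cdot;S)$. The sum $V_S+\frac12\|\cdot\|^2$ is the conjugate of Asplund's convex function $\frac12\|\cdot\|^2-\frac12d^2(\cdot;S)$; see \cite{as}. Hence $V_S$ is l.s.c.\ and weakly convex, the mapping $\partial V_S$ is maximal $1$-hypomonotone, and $S\subset(\partial V_S)^{-1}(0)$.

\begin{Lemma}[\bf subgradients of the proximal hull]\label{hull}
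If $v\in\partial V_S(x)$ and $z:=x+v$, then
$$
2V_S(x)=d^2(z;S)-\|v\|^2\le\tfrac12\Delta_S^2(z).
$$
\end{Lemma}
{\bf Proof.} The equality is Fenchel's equality for the conjugate pair above. Put $r:=d(z;S)$ and fix $\ve>0$. We claim that $x$ lies in the closed convex hull of $\Pi^\ve_S(z)$. Otherwise there are a unit vector $w$ and $\delta>0$ with $\la w,x-a\ra\ge\delta$ for all $a\in\Pi_S^\ve(z)$. For $z':=z+sw$ with $0<s<1/2$ we have
$$
\|z'-a\|^2-\|z'-x\|^2=\|z-a\|^2-\|v\|^2+2s\la w,x-a\ra .
$$
Only the points $a\in S$ with $\|z-a\|\le r+1$ matter in computing $d(z';S)$. For these points the right-hand side is at least $2V_S(x)+2s\delta$ if $a\in\Pi^\ve_S(z)$, and at least $2V_S(x)+\ve-2s(r+1+\|v\|)$ otherwise. Thus $d^2(z';S)-\|z'-x\|^2>2V_S(x)$ for small $s$, contrary to the definition of $V_S$.

For any convex combination $m=\sum s_ia_i$ of points of $\Pi_S^\ve(z)$ we have
$$
r^2\le\sum_is_i\|z-a_i\|^2=\|z-m\|^2+\frac12\sum_{i,j}s_is_j\|a_i-a_j\|^2\le\|z-m\|^2+\frac12\big(\diam\Pi^\ve_S(z)\big)^2 .
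$$
It remains to let $m\to x$ and then $\ve\downarrow0$. \h

\section{Characterization of Solution Sets}

It costs nothing to allow rates other than powers, as in \cite{kr,lmz}. By a {\em gauge} we mean a function $\ph\colon[0,\infty)\to[0,\infty)$ with $\ph(0)=0$ such that $\ph(t)/t$ is nondecreasing and tends to $0$ as $t\downarrow0$. The main example is $t^q$ with $q>1$. Every gauge satisfies
\begin{equation}\label{gauge}
c\,\ph(t)\le\ph(ct)\;\mbox{ for }\;c\ge1,\qquad\sum_{k\ge0}\ph(2^{-k}t)\le2\ph(t).
\end{equation}

\begin{Definition}[\bf realizable sets]\label{real}
Let $\ph$ be a gauge or a power $t^q$ with $q>0$.

{\bf(i)} A mapping $F$ is {\sc $\ph$-subregular} at $(\ox,0)\in\gph F$ if there is $c>0$ such that
$$
d\big(x;F^{-1}(0)\big)\le\ph(c\|v\|)\;\mbox{ for all }\;(x,v)\in\gph F\mbox{ near }(\ox,0).
$$

{\bf(ii)} A closed set $S$ is {\sc $\ph$-realizable} at $\ox\in S$ if it agrees near $\ox$ with $F^{-1}(0)$ for some $F$ that is locally maximal hypomonotone around $(\ox,0)$ and $\ph$-subregular at this point. For $\ph(t)=t^q$ we say that $S$ is {\sc $q$-realizable}.
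\end{Definition}

For $\ph(t)=t^q$ property (i) is equivalent to \eqref{qsub}, because the bound $d(x;F^{-1}(0))\le\|x-\ox\|$ takes care of vectors $v$ away from the origin. The following example shows that any restriction on $S$ must come from the higher order, hypomonotonicity, and maximality together.

\begin{Example}[\bf cases in which every set occurs]\label{all}{\rm
Let $S\ne\emptyset$ be closed and let $\|e\|=1$. The mapping $x\mapsto d(x;S)e$ is Lipschitzian, so $S$ is $q$-realizable at each of its points for every $q\le1$. For $q>1$, the continuous mapping $x\mapsto d^{1/q}(x;S)e$ and the monotone mapping with graph $S\times\{0\}$ are both $q$-subregular and have solution set $S$.}
\end{Example}

Let $S$ be $\ph$-realizable at $\ox$. Passing to a global extension of $F$ and multiplying it by $c$, we obtain $\rho>0$ and a maximal $\rho$-hypomonotone mapping $G$ such that $G^{-1}(0)$ agrees with $S$ near $\ox$ and
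\begin{equation}\label{model}
d(x;S)\le\ph(\|v\|)\;\mbox{ for all }\;(x,v)\in\gph G\mbox{ near }(\ox,0).
\end{equation}
We call $G$ a {\em model} of $S$. The distance functions of $S$ and $G^{-1}(0)$ agree near $\ox$.

The next lemma says that averages of solutions are almost solutions. Its proof is a hypomonotone version of the transportation and Br\o ndsted--Rockafellar arguments for enlargements of monotone operators; cf.\ \cite{bs}.

\begin{Lemma}[\bf averages of solutions]\label{aver}
Let $\ph$ be a gauge and let $G$ be a model of $S$. There is $\gamma>0$ such that every convex combination $m=\sum s_ia_i\in\B(\ox,\gamma)$ of points $a_i\in G^{-1}(0)$ satisfies
$$
d(m;S)\le\frac{2\sigma^2}{t}+\ph(\rho t)\;\mbox{ for all }\;t\in(0,\gamma],\;\mbox{ where }\;\sigma^2:=\sum s_i\|a_i-m\|^2 .
$$
\end{Lemma}
{\bf Proof.} Since $d(m;S)\le\sigma$, we may assume that $0<2\sigma<t$. Then $\lambda:=2\sigma^2/(\rho t^2)<1/(2\rho)$, and we can write $m=x+\lambda v$ with $v\in G(x)$. Averaging the inequalities $\la v,a_i-x\ra\le\rho\|a_i-x\|^2$ gives
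$$
\lambda\|v\|^2\le\rho\big(\lambda^2\|v\|^2+\sigma^2\big)\le\tfrac12\lambda\|v\|^2+\rho\sigma^2 .
$$
Hence $\|v\|\le\rho t$ and $\|m-x\|\le2\sigma^2/t<t$. If $\gamma$ is small, then \eqref{model} applies to $(x,v)$ and yields the estimate. \h

We can now prove the main result.

\begin{Theorem}[\bf characterization of realizable sets]\label{main}
Let $S\subset X$ be closed, let $\ox\in S$, and let $\ph$ be a gauge. The following are equivalent:

{\bf(i)} $S$ is $\ph$-realizable at $\ox$.

{\bf(ii)} There are $c,\gamma>0$ such that
$$
d\Big(\frac{a+b}2;S\Big)\le\frac{\|a-b\|^2}{t}+\ph(ct)\;\mbox{ for all }\;a,b\in S\cap\B(\ox,\gamma),\;t\in(0,\gamma].
$$

{\bf(iii)} There are $c,\gamma>0$ such that
$$
\Delta_S^2(z)\le d(z;S)\,\ph\big(c\,d(z;S)\big)\;\mbox{ for all }\;z\in\B(\ox,\gamma).
$$

{\bf(iv)} The set $(\partial V_S)^{-1}(0)$ agrees with $S$ near $\ox$, and $\partial V_S$ is $\ph$-subregular at $(\ox,0)$.
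\end{Theorem}
{\bf Proof.} Implication (iv)$\Longrightarrow$(i) is immediate, and (i)$\Longrightarrow$(ii) follows from Lemma~\ref{aver} with $\sigma=\|a-b\|/2$.

To verify (ii)$\Longrightarrow$(iii), take $z$ near $\ox$ with $r:=d(z;S)>0$; the case $r=0$ is trivial. For small $\ve>0$ and $a,b\in\Pi^\ve_S(z)$ put $m:=(a+b)/2$ and $\ell:=\|a-b\|$. The parallelogram law gives $\|z-m\|^2\le r^2+\ve-\ell^2/4$, and so
$$
d(m;S)\ge r-\|z-m\|\ge\frac{r^2-\|z-m\|^2}{2r}\ge\frac{\ell^2-4\ve}{8r}.
$$
Comparing this with (ii) for $t=16r$, we get $\ell^2\le8\ve+16r\ph(16cr)$. Hence $\Delta_S^2(z)\le r\ph(256cr)$ by \eqref{gauge}.

It remains to prove (iii)$\Longrightarrow$(iv). Put $\psi(t):=\ph(ct)$ and decrease $\gamma$ so that $\psi(t)\le t$ on $[0,\gamma]$. Let $v\in\partial V_S(x)$ with $z:=x+v\in\B(\ox,\gamma)$, and put $r:=d(z;S)$. Lemma~\ref{hull} and (iii) give
$$
2V_S(x)=r^2-\|v\|^2\le\tfrac12r\psi(r)\le\tfrac12r^2 .
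$$
Thus $r\le2\|v\|$, and we obtain the \L ojasiewicz-type inequality
\begin{equation}\label{loj}
V_S(x)\le\tfrac12\|v\|\,\psi(2\|v\|)\;\mbox{ whenever }\;v\in\partial V_S(x),\;x+v\in\B(\ox,\gamma).
\end{equation}
Fix $x_0\in\B(\ox,\gamma/6)$ and $v_0\in\partial V_S(x_0)$ with $\|v_0\|\le\gamma/6$. Both assertions in (iv) will follow from the estimate
\begin{equation}\label{goal}
d(x_0;S)\le\psi(4\|v_0\|).
\end{equation}
If $v_0=0$, then $V_S(x_0)=0$ by \eqref{loj}, and so $x_0\in S$. Otherwise put $t_k:=2^{-k}\|v_0\|$. We construct $x_k$ and $v_k\in\partial V_S(x_k)$ such that
$$
\|v_k\|\le t_k\quad\mbox{and}\quad\|x_{k+1}-x_k\|\le\psi(2t_k)\le2t_k .
$$
Suppose that $(x_k,v_k)$ has been found. Then $\|x_k+v_k-\ox\|\le\gamma/6+5t_0\le\gamma$, so \eqref{loj} gives $V_S(x_k)\le t_{k+1}\psi(2t_k)$. Ekeland's principle, applied to $V_S\ge0$, provides a point $x_{k+1}$ that minimizes $V_S+t_{k+1}\|\cdot-x_{k+1}\|$ and satisfies $t_{k+1}\|x_{k+1}-x_k\|\le V_S(x_k)$. The sum rule then gives $v_{k+1}\in\partial V_S(x_{k+1})$ with $\|v_{k+1}\|\le t_{k+1}$, which completes the induction.

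Since $d^2(x_k;S)\le2V_S(x_k)\to0$, we get $d(x_0;S)\le\sum_k\psi(2t_k)\le\psi(4t_0)$ from \eqref{gauge}. This is \eqref{goal}. \h

The function $V_S$ does not depend on $\ph$. Up to the constant $c$, its subdifferential therefore attains every superlinear rate attained by any locally maximal hypomonotone mapping with the same solutions. In particular, mappings that are not subdifferentials produce no additional solution sets.

Estimates like (ii)$\Longrightarrow$(iii) belong to the geometry of distance functions studied in \cite{als,bft}. The new content of the theorem is the equivalence of these conditions with (i) and (iv). For $\ph\equiv0$ and $X=\R^n$, condition (iii) is Federer's unique nearest point property.

\begin{Corollary}[\bf realizability of any positive order]\label{diam}
Let $q>0$. A closed set $S$ is $q$-realizable at $\ox\in S$ if and only if $\Delta_S(z)=O\big(d^{\frac{q+1}2}(z;S)\big)$ as $z\to\ox$.
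\end{Corollary}
{\bf Proof.} For $q>1$ apply Theorem~\ref{main}. For $q\le1$ both properties always hold, by Example~\ref{all} and the bound $\Delta_S\le2d(\cdot;S)$. \h

\section{Regularity of Solution Sets}

The metric projection onto a realizable set may be multivalued arbitrarily close to it. We construct a substitute from the proximal point method with summable stepsizes. The gauges for which this is possible are described by the Dini condition
\begin{equation}\label{dini}
\int_0^1\frac{\ph(t)}{t^2}\,dt<\infty .
\end{equation}
By the monotonicity of $\ph(t)/t$, this condition holds if and only if the series
$$
\omega(t):=\sum_{k\ge0}\frac{\ph(2^{-k}t)}{2^{-k}t}
$$
converges. In this case $\omega(t)\to0$ as $t\downarrow0$.

\begin{Theorem}[\bf Lipschitz retractions onto solution sets]\label{retr}
Let $\ph$ be a gauge that is positive on $(0,\infty)$.

{\bf(i)} Suppose that \eqref{dini} holds and that $S$ is $\ph$-realizable at $\ox$. Then there are $\rho,\gamma>0$ such that for each $t\in(0,\gamma]$ the neighborhood
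$$
U_t:=\big\{x\in\B(\ox,\gamma)\,\big|\;d(x;S)\le\ph(t)\big\}
$$
of $\ox$ admits a mapping $R_t\colon U_t\to S$ that fixes the points of $S\cap U_t$ and has Lipschitz constant $e^{4\rho\omega(t)}$.

{\bf(ii)} If \eqref{dini} fails, then there is a continuous function $g\colon\R\to\R$ whose graph is $\ph$-realizable at each of its points and contains no nonconstant rectifiable curve. In particular, this graph is nowhere a local Lipschitz retract.
\end{Theorem}
{\bf Proof.} (i) Let $G$ be a model of $S$. Choose $\gamma$ with $\ph(\gamma)/\gamma\le\min\{1/2,1/(4\rho)\}$ so small that the distance functions of $S$ and $G^{-1}(0)$ agree on $\B(\ox,2\gamma)$ and \eqref{model} holds on $\B(\ox,2\gamma)\times\B(0,\gamma)$. For $x_0\in U_t$ define
$$
t_k:=2^{-k}t,\qquad\lambda_k:=\frac{\ph(t_k)}{t_{k+1}}\le\frac1{2\rho},\qquad x_{k+1}:=J_{\lambda_k}x_k .
$$
We claim that $d(x_k;S)\le\ph(t_k)$ and $\|x_k-x_0\|\le\sum_{j<k}\ph(t_j)\le\gamma$ for all $k$. If this holds for $k$, then $\|x_{k+1}-x_k\|\le\ph(t_k)$ by \eqref{res}. Hence the vector $(x_k-x_{k+1})/\lambda_k\in G(x_{k+1})$ has norm at most $t_{k+1}$, and \eqref{model} gives the claim for $k+1$.

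Thus $x_k$ converges to a point $R_t(x_0)\in S$, which equals $x_0$ if $x_0\in S$. By \eqref{res}, the mapping $R_t$ has Lipschitz constant $\exp(2\rho\sum_k\lambda_k)=e^{4\rho\omega(t)}$.

(ii) Put $t_k:=2^{-k}$, and consider only those $k\ge0$ for which $t_k\ph(t_k)\le1$. Let $n_k$ be the power of $2$ with $1\le n_k^2t_k\ph(t_k)<4$. Since $t_{k+1}\ph(t_{k+1})\le t_k\ph(t_k)/4$, these positive integers satisfy $n_{k+1}\ge2n_k$. Define
$$
g(s):=\sum_k\ph(t_k)\cos(n_ks).
$$
For all $s,u\in\R$ and $t>0$ we have
$$
|g(s+u)+g(s-u)-2g(s)|\le\sum_{t_k>t}\ph(t_k)n_k^2u^2+4\sum_{t_k\le t}\ph(t_k)\le\frac{8u^2}t+8\ph(t).
$$
The points $a,b\in\gph g$ over $s\pm u$ satisfy $\|a-b\|\ge2|u|$. Their midpoint is therefore within $\|a-b\|^2/t+\ph(4t)$ of the graph, and Theorem~\ref{main} shows that the graph is $\ph$-realizable.

On the other hand, $\sum_kn_k^2\ph^2(t_k)\ge\sum_k\ph(t_k)/t_k=\infty$. We use two classical facts \cite[Chapters~III and~V]{zy}. The differentiated Fourier series of a function is Abel summable wherever the function has a finite derivative. A lacunary series that is Abel summable on a set of positive measure has square summable coefficients. Hence $g$ is differentiable only on a null set, and so it has infinite variation on every interval. \h

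Part (ii) applies to gauges equal to $t/\log(1/t)$ near zero. So ordinary subregularity, even with arbitrarily small moduli, allows nonrectifiable solution sets. Any order $q>1$ gives much more, as the next theorem shows. Its conditions (iii) and (iv) are H\"older versions of the descriptions of positive reach in \cite{fe,sh} and \cite{ly}, respectively.

\begin{Theorem}[\bf H\"older regularity of solution sets]\label{hold}
Let $q>1$, let $\alpha$ be given by \eqref{alpha}, and let $S$ be closed with $\ox\in S$. The following are equivalent, where {\rm(ii)--(iv)} are required for some $L>0$ and all $a,b\in S$ near $\ox$:

{\bf(i)} $S$ is $q$-realizable at $\ox$.

{\bf(ii)} $d\big(\frac{a+b}2;S\big)\le L\|a-b\|^{1+\alpha}$.

{\bf(iii)} $d\big(b-a;T_S(a)\big)\le L\|a-b\|^{1+\alpha}$.

{\bf(iv)} The points $a,b$ are joined in $S$ by a curve of length at most $\|a-b\|+L\|a-b\|^{1+2\alpha}$.
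\end{Theorem}
{\bf Proof.} Write $\ell:=\|a-b\|>0$ and $m:=(a+b)/2$. Note that $q(1-\alpha)=1+\alpha$ and $(q-1)(1-\alpha)=2\alpha$.

(i)$\Longrightarrow$(iv). By Lemma~\ref{aver} with $t=\ell^{1-\alpha}$, each point of the segment $[a,b]$ lies within $(1+\rho^q)\ell^{1+\alpha}$ of $S$. Thus $[a,b]\subset U_\tau$ for $\tau:=(1+\rho^q)^{1/q}\ell^{1-\alpha}$. Since $\omega(\tau)=O(\tau^{q-1})=O(\ell^{2\alpha})$, the image of the segment under $R_\tau$ is the required curve.

(iv)$\Longrightarrow$(ii). Let $\Lambda$ be the length of the curve, and let $u\in S$ divide it into halves. The parallelogram law gives $\|u-m\|^2\le(\Lambda^2-\ell^2)/4=O(\ell^{2+2\alpha})$.

(ii)$\Longrightarrow$(i). Condition (ii) of Theorem~\ref{main} holds because
$$
L\ell^{1+\alpha}=\big(\ell^2/t\big)^{\frac q{q+1}}\big(L^{q+1}t^q\big)^{\frac1{q+1}}\le\ell^2/t+L^{q+1}t^q\;\mbox{ for all }\;t>0.
$$

(ii)$\Longrightarrow$(iii). Starting from $b_0:=b$, choose $b_{k+1}\in S$ within $2L\|b_k-a\|^{1+\alpha}$ of $(a+b_k)/2$. The vectors $w_k:=2^k(b_k-a)$ satisfy
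$$
\|w_{k+1}-w_k\|\le4L\,2^{-k\alpha}\|w_k\|^{1+\alpha}.
$$
Put $L':=16L/(1-2^{-\alpha})$. If $L'\ell^\alpha\le1$, induction gives $\|w_k-w_0\|\le L'\ell^{1+\alpha}$ and $\|w_k\|\le2\ell$, so the points $b_k$ stay near $\ox$. The sequence $w_k$ converges to a vector of $T_S(a)$ within $L'\ell^{1+\alpha}$ of $b-a$.

(iii)$\Longrightarrow$(ii). Points having a nearest point in $S$ are dense in $X$; see \cite[Chapter~1]{clsw}. Take $m_j\to m$ with nearest points $u_j\in S$, and put $v_j:=m_j-u_j$. Since $\la v_j,w\ra\le0$ for $w\in T_S(u_j)$, we have
$$
\la v_j,y-u_j\ra\le L\|v_j\|\,\|y-u_j\|^{1+\alpha}\;\mbox{ for }\;y\in\{a,b\}.
$$
Here $\|v_j\|\to d(m;S)\le\ell/2$ and $\limsup_j\|y-u_j\|\le\ell$. Averaging over $y$ and passing to the limit gives $d^2(m;S)\le L\ell^{1+\alpha}d(m;S)$. \h

The theorem allows us to read off the best possible order of an error bound from the solution set alone.

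\begin{Example}[\bf largest admissible order]{\rm
For $0\le\beta<1$ let $S\subset\R^2$ be the graph of $s\mapsto|s|^{1+\beta}$. Near the origin the midpoint of a chord of length $\ell$ lies within $O(\ell^{1+\beta})$ of $S$. For the chord with ends $(\pm s,s^{1+\beta})$ and small $s>0$, this distance is at least $s^{1+\beta}/\sqrt2$. Hence $S$ is $q$-realizable at the origin exactly when $q\le(1+\beta)/(1-\beta)$. For instance, the curve $y^3=x^4$ admits the order $2$ and no larger one, while a corner excludes every $q>1$.}
\end{Example}

We turn to smoothness in finite dimensions. For sets of positive reach the corresponding statements, with $\alpha=1$, can be found in \cite{ly,rz}. The projection onto the span of a tangent cone is used below as in \cite{ly2}. Manifolds are understood to have no boundary.

\begin{Theorem}[\bf solution manifolds]\label{manif}
Let $S\subset\R^n$ be $q$-realizable at $\ox$ with $q>1$. Denote by $S_{\rm reg}$ the set of points of $S$ around which $S$ is a $C^{1,\alpha}$ submanifold. Then $\ox$ has an open neighborhood $U$ such that:

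{\bf(i)} $S$ is Clarke regular at each point of $S\cap U$, and $S_{\rm reg}\cap U$ is dense in $S\cap U$.

{\bf(ii)} $S_{\rm reg}$ contains each point of $S\cap U$ around which $S$ is a topological manifold.

\noindent Conversely, a closed set is $q$-realizable at every point around which it is a $C^{1,\alpha}$ submanifold.
\end{Theorem}
{\bf Proof.} The converse holds because the graph of a $C^{1,\alpha}$ mapping satisfies Theorem~\ref{hold}(ii). We prove the rest in three steps, working throughout near $\ox$.

{\em Step 1: tangent cones.} By Theorem~\ref{hold}(iii), each regular normal $v$ to $S$ at $a$ satisfies $\la v,b-a\ra\le L\|v\|\,\|b-a\|^{1+\alpha}$ for $b\in S$. This inequality passes to limiting normals, which are therefore regular. So $S$ is Clarke regular. By \cite[6.26, 6.29, 6.30]{rw}, the cones $T_S(a)$ are convex, depend inner semicontinuously on $a\in S$, and consist of derivable vectors. By compactness of the unit sphere, the last property gives $d(y;S)=o(\|y-a\|)$ for $y\in a+T_S(a)$.

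Theorem~\ref{retr} provides a retraction $R$ with Lipschitz constant $2$ near $\ox$. It satisfies $\|R(y)-y\|\le3d(y;S)$, and so
\begin{equation}\label{tang}
\|R(y)-y\|=o(\|y-a\|)\;\mbox{ as }\;y\to a,\;y\in a+T_S(a).
\end{equation}
The function $a\mapsto\dim T_S(a)$ is l.s.c.\ and takes finitely many values. Hence the set $S_0$ of points around which it is constant on $S$ is dense in $S\cap U$.

{\em Step 2: the structure near a point of $S_0$.} Move such a point to the origin, and let $P$ be the orthogonal projection onto $E:={\rm span}\,T_S(0)$. Inner semicontinuity and equality of dimensions show that ${\rm span}\,T_S(b)\to E$ as $b\to0$ in $S$. So this span is the graph of a linear mapping $M_b\colon E\to E^\perp$ of norm at most $1$. For points $b=(u,y)$ and $b'=(u',y')$ of $S$ in a small open ball $W$ around $0$, Theorem~\ref{hold}(iii) gives
$$
\|y'-y-M_b(u'-u)\|\le2L\|b'-b\|^{1+\alpha}\le\tfrac12\|b'-b\|.
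$$
It follows that $\|b'-b\|\le4\|u'-u\|$. Thus $S\cap W$ is the graph of a Lipschitzian mapping $g$ on $D:=P(S\cap W)$. With $M(u):=M_{(u,g(u))}$ we have
\begin{equation}\label{taylor}
\|g(u')-g(u)-M(u)(u'-u)\|\le32L\|u'-u\|^{1+\alpha}\;\mbox{ for }\;u,u'\in D.
\end{equation}
On the interior of $D$ in $E$ this shows that $\nabla g=M$. Applying \eqref{taylor} to the pairs $(u,u')$, $(u,u'+w)$, and $(u',u'+w)$ with $\|w\|=\|u'-u\|$, we see that $M$ is locally $\alpha$-H\"older there. Hence the points of $S\cap W$ over the interior of $D$ belong to $S_{\rm reg}$.

Take $w$ in the relative interior of $T_S(0)$ and a ball $B:=\B(w,r)\cap E\subset T_S(0)$. By \eqref{tang}, for small $s>0$ the mapping $\Phi_s(u):=s^{-1}PR(su)$ differs from the identity by at most $r/2$ on $B$. If $u_0\in\B(w,r/2)\cap E$, then $u\mapsto u_0+u-\Phi_s(u)$ maps $B$ into itself, and Brouwer's theorem gives $u_0\in\Phi_s(B)$. So $sw$ is an interior point of $D$ for all small $s>0$. Consequently $0$ lies in the closure of $S_{\rm reg}$, which proves (i). If $T_S(0)$ is a subspace, we may take $w=0$ and obtain $0\in S_{\rm reg}$.

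{\em Step 3: topological manifolds.} Let $S$ be a topological $j$-manifold around $a$. It suffices to show that $T_S(a)$ is a $j$-dimensional subspace. Indeed, the same then holds at nearby points, so $a\in S_0$ and Step~2 applies.

Let $\pi$ be the metric projection onto $a+T_S(a)$. For small $r>0$ it maps $S_r:=S\cap\B(a,r)$ into the convex set $K:=(a+T_S(a))\cap\B(a,r)$, and $\|\pi(b)-b\|\le\|b-a\|/4$ on $S_r$ by Theorem~\ref{hold}(iii). The mappings
$$
\Theta_s(b):=R\big(b+s(\pi(b)-b)\big),\quad0\le s\le1,
$$
satisfy $\|\Theta_s(b)-b\|\le\|b-a\|/2$. They thus form a homotopy of maps of pairs $(S_r,S_r\setminus\{a\})\to(S,S\setminus\{a\})$. By excision, the inclusion $\Theta_0$ induces an isomorphism onto $H_j(S,S\setminus\{a\})\cong\mathbb Z$. By \eqref{tang}, for small $r$ the map $\Theta_1=R\circ\pi$ factors through the pair $(K,K\setminus\{a\})$. Hence $H_j(K,K\setminus\{a\})\ne0$.

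If $a$ were on the relative boundary of $K$, then $K\setminus\{a\}$ would be star-shaped and this group would vanish. So $a$ is a relative interior point of $K$, and then $\dim K=j$. This means that $T_S(a)$ is a $j$-dimensional subspace. \h

At the order $q=1$ only a topological part of these results survives, and only below a sharp threshold.

\begin{Proposition}[\bf the borderline order]\label{border}
Let $G$ be maximal $\rho$-hypomonotone with $0\in G(\ox)$. Suppose that $d(x;G^{-1}(0))\le\kappa\|v\|$ for all $(x,v)\in\gph G$ near $(\ox,0)$. If $\kappa\rho<1/2$, then the iterates of $J:=J_{1/(2\rho)}$ converge uniformly near $\ox$ to a continuous mapping into $G^{-1}(0)$ that fixes the solutions. For $\kappa\rho=1/2$ there may be no continuous mapping of this kind.
\end{Proposition}
{\bf Proof.} Write $d(z):=d(z;G^{-1}(0))$. We have $2\rho(z-Jz)\in G(Jz)$, and $\|z-Jz\|\le d(z)$ by \eqref{res}. Thus $d(Jz)\le2\kappa\rho\,d(z)$ near $\ox$. The steps are dominated by a geometric series with sum $d(z)/(1-2\kappa\rho)$, so the iterates stay near $\ox$ and converge uniformly.

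For the last assertion let $C$ be the Cantor set and $G(s,t):=(d(t;C),0)$ on $\R^2$. Here $\rho=1/2$ and $\kappa=1$. A continuous mapping from a ball into $G^{-1}(0)=\R\times C$ takes values in a single line, so it cannot fix all solutions near the origin. \h

\section{Applications to Subgradient Mappings}

In this section $q>1$ and $p:=1+1/q\in(1,2)$. In \cite[Theorem~3.4]{mo}, growth of order $p$ is derived from the $q$-subregularity of $\partial f$ together with an a priori lower estimate for $f$. In \cite[Proposition~2.2]{lpwy}, the Kurdyka--\L ojasiewicz inequality is derived under the assumption that nearby critical values do not exceed $f(\ox)$. For functions satisfying \eqref{prox}, the short curves of Theorem~\ref{hold} make both extra assumptions unnecessary.

\begin{Theorem}[\bf automatic local minimality]\label{minim}
Let $f$ be l.s.c.\ with $0\in\partial f(\ox)$, let \eqref{prox} hold, and put $S:=(\partial f)^{-1}(0)$. The following are equivalent:

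{\bf(i)} $\partial f$ is $q$-subregular at $(\ox,0)$.

{\bf(ii)} $f$ is constant on $S$ near $\ox$, and there is $\mu>0$ such that $f(x)\ge f(\ox)+\mu\,d^p(x;S)$ for all $x$ near $\ox$.

\noindent In this case $\ox$ is a local minimizer, and $f(x)-f(\ox)=O(\|v\|^{q+1})$ for $(x,v)\in\gph\partial f$ near $(\ox,0)$.
\end{Theorem}
{\bf Proof.} Assume (i). By Proposition~\ref{subg}, the set $S$ agrees near $\ox$ with a closed $q$-realizable set. Theorem~\ref{hold}(iv) joins each nearby $a\in S$ to $\ox$ by a curve in $S$ of small length $\Lambda$. By \eqref{prox} we have $|f(b)-f(b')|\le\frac\rho2\|b-b'\|^2$ on this curve. Dividing it into $N$ equal arcs gives $|f(a)-f(\ox)|\le\rho\Lambda^2/(2N)$ for every $N$. Thus $f$ is constant on $S$ near $\ox$, and \eqref{prox} yields
$$
f(u)\ge f(\ox)-\frac\rho2d^2(u;S)\;\mbox{ for all }u\mbox{ near }\ox .
$$

Growth now follows by the Ekeland argument of \cite{dmn,mo}. With $\eta$ from \eqref{qsub}, choose $\mu>0$ such that $\eta(4\mu)^q<1/2$. Take $x\notin S$ so close to $\ox$ that $r:=d(x;S)$ satisfies $2\rho r^2\le\mu r^p$. Then $f\ge f(\ox)-\mu r^p$ on $\B(x,r)$. If $f(x)<f(\ox)+\mu r^p$, Ekeland's principle on this ball gives $y\in\B(x,r/2)$ and $v\in\partial f(y)$ with $\|v\|\le4\mu r^{1/q}$. Hence $r/2\le d(y;S)\le\eta(4\mu)^qr<r/2$, a contradiction. This proves (ii).

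Assume (ii), take $(x,v)\in\gph\partial f$ near $(\ox,0)$, and put $r:=d(x;S)$. Using \eqref{prox} with $u\in S$ and $\|u-x\|\to r$, we get
\begin{equation}\label{two}
\mu r^p\le f(x)-f(\ox)\le\|v\|r+\frac\rho2r^2 .
\end{equation}
Since $p<2$, this gives $r\le(2\|v\|/\mu)^q$ for small $r$, which is (i). Substituting this bound into \eqref{two} proves the last assertion. \h

The function $-\|x\|^2$ shows that nothing of this kind holds for $q=1$. The theorem has the following global counterpart.

\begin{Corollary}[\bf absence of spurious critical points]\label{glob}
Let $f\colon\R^n\to(-\infty,\infty]$ be proper, l.s.c., and weakly convex, with bounded sublevel sets. Suppose that for each critical point $a$ the mapping $\partial f$ is $q$-subregular at $(a,0)$ with some $q=q(a)>1$. Then every critical point is a global minimizer, and the set of minimizers is contractible.
\end{Corollary}
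{\bf Proof.} Let $f+\frac\rho2\|\cdot\|^2$ be convex and put $S:=(\partial f)^{-1}(0)$. The resolvent $J:=J_{1/(2\rho)}$ of $\partial f$ satisfies $f(Jx)+\rho\|Jx-x\|^2\le f(x)$. For each $x$ the sequence $J^kx$ is thus bounded and its steps tend to zero, so it has a cluster point $a\in S$.

Since $q(a)>1$, Proposition~\ref{border} applies at $a$ with arbitrarily small $\kappa$. Some iterate of $J$ maps a neighborhood of $x$ into the resulting neighborhood of $a$. Hence $J^k$ converges locally uniformly on $\R^n$ to a continuous retraction onto $S$, and so $S$ is contractible. By Theorem~\ref{minim} the function $f$ is locally constant on the connected set $S$, which contains a global minimizer. \h

The function $V_S$ may be nonsmooth and may take infinite values. Our last result shows that continuously differentiable functions already produce all $q$-realizable sets. Its proof uses the known principle that convexification preserves upper bounds on second differences; cf.\ \cite{kk}.

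\begin{Theorem}[\bf realization by smooth functions]
Let $S$ be $q$-realizable at $\ox$. Then there are $c_1,c_2>0$ and a weakly convex function $f\colon X\to[0,\infty)$, vanishing on $S$ and having a locally $1/q$-H\"older gradient, such that
$$
c_1\,d(x;S)\le\|\nabla f(x)\|^q\le c_2\,d(x;S)\;\mbox{ for all }x\mbox{ near }\ox .
$$
\end{Theorem}
{\bf Proof.} Taking the infimum over finite convex combinations, define
$$
f(x):=\inf\Big\{\sum s_i\Big(d^p(y_i;S)+\frac12\|y_i-x\|^2\Big)\;\Big|\;x=\sum s_iy_i\Big\}.
$$
Then $0\le f\le d^p(\cdot;S)$. The function $\Phi:=f+\frac12\|\cdot\|^2$ is the convex hull of $d^p(\cdot;S)+\frac12\|\cdot\|^2$, so it is convex and continuous. Since $p<2$, we have
$$
\|y+w\|^p+\|y-w\|^p\le2\big(\|y\|^2+\|w\|^2\big)^{p/2}\le2\|y\|^p+2\|w\|^p .
$$
The same bound on second differences holds for $d^p(\cdot;S)$. Shifting all $y_i$ by $\pm w$, we get $f(x+w)+f(x-w)\le2f(x)+2\|w\|^p$. For $\xi\in\partial\Phi(x)$ and $\|w\|\le1$ this yields
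$$
0\le\Phi(x+w)-\Phi(x)-\la\xi,w\ra\le3\|w\|^p .
$$
As in the argument following \eqref{taylor}, $f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|\le C\|x-y\|^{1/q}$ whenever $\|x-y\|\le1/2$. Since $\nabla f=0$ on $S$, the upper estimate follows.

For the lower estimate it suffices, as in \eqref{two}, to show that $f\ge\mu\,d^p(\cdot;S)$ near $\ox$ for some $\mu>0$. By Theorem~\ref{main}, some multiple $\rho\,\partial V_S$ is a model of $S$, and its zero set contains all of $S$. Fix $0<\mu<\min\{1/16,1/(1408\rho)\}$. Take $x\notin S$ so close to $\ox$ that $r:=d(x;S)$ satisfies $r^2\le\mu r^p$, and suppose that some representation $x=\sum s_iy_i$ has value less than $\mu r^p$.

Choose $a_i\in S$ with $\|a_i-y_i\|\le2d(y_i;S)$, and put $m:=\sum s_ia_i$. Jensen's inequality gives $\|m-x\|\le2\mu^{1/p}r\le r/2$. Moreover $\|a_i-x\|\le2r+3\|y_i-x\|$, and so
$$
\sigma^2:=\sum s_i\|a_i-m\|^2\le\sum s_i\|a_i-x\|^2\le8r^2+36\mu r^p\le44\mu r^p .
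$$
Lemma~\ref{aver} with $t=(r/4)^{1/q}/\rho$ now gives $r/2\le d(m;S)\le352\rho\mu r+r/4<r/2$, a contradiction. \h

\section{Concluding Remarks}

For locally maximal hypomonotone mappings, an order of subregularity $q>1$ restricts the solution set, and Theorems~\ref{main} and~\ref{hold} describe this restriction completely. As $q$ increases from $1$ to $\infty$, the exponent $(q-1)/(q+1)$ runs through the whole H\"older scale up to the sets of positive reach.

Three questions are not settled here. Our proofs use the Hilbert structure, and we do not know the corresponding characterization in Banach spaces. The example in Proposition~\ref{border} is not a subdifferential, so it does not determine the threshold for subgradient mappings. Finally, Corollary~\ref{glob} gives a necessary topological condition on the entire critical set of a coercive function, and it remains to decide which compact contractible sets that are $q$-realizable at each point arise in this way.

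\end{document}
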